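\documentclass[a4paper,aps,pra,nofootinbib,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\Ket}[1]{{\vert {#1} \rangle\!\rangle}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The cost of discovering noiseless quantum causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The causal structure of a faithful Markov quantum causal model is determined by its process matrix. Here it is shown that finding the structure can take exponentially many experimental runs even when every mechanism is unitary, provided that the mechanisms and the splitting of each output among its children are unknown. The lower bounds allow adaptive operations, entanglement and quantum memory. With $n$ laboratories and one qubit on each edge, discovery takes $2^{\Theta(n)}$ runs in the worst case, whereas $O(n\log n)$ suffice for reversible classical mechanisms. In an example with six laboratories and edges of dimension $d$, deciding which of two laboratories causes the other takes $\Theta(d)$ runs. Both lower bounds follow from one theorem: below a threshold set by packing spanning trees, a random noiseless model reveals only the connected components of the graph joining outputs to inputs. The proof also shows that a two-layer brickwork of a fixed number of Haar-random gates, with overlaps of dimension $d$, cannot be told from a Haar-random unitary with $o(d)$ adaptive forward queries. This is optimal, and improves on the $o(\sqrt d)$ given by the known gluing lemma.
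\end{abstract}
\maketitle

\section{Introduction}

\subsection{Why count runs}

Costa and Shrapnel \cite{CS} defined a Markov quantum causal model (MQCM) as a directed acyclic graph (DAG) of laboratories joined by quantum channels. The output of each laboratory splits into one subsystem per child, and each child receives the result of a channel applied to the subsystems addressed to it. They proved that the DAG of a faithful model is unique and can be read off the process matrix, which is accessible by tomography. They left open whether the DAG can be found efficiently.

The question bears on the empirical meaning of a causal structure, since any experiment has a limited number of runs. Weak or noisy influences are hard to detect in any theory, so the informative case is that of noiseless mechanisms, in which every edge carries a system perfectly. Classically this case is easy: one changes the output of a laboratory and watches which inputs change. The size of the systems is irrelevant, and nothing need be known about the mechanisms. One might hope that the same holds in quantum theory, at least when the laboratories can share entanglement and compare different runs coherently.

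\subsection{This work}

It is shown here that this hope fails. Throughout, the dimensions of the laboratories are known. The unitary mechanisms are unknown, and so is the tensor decomposition of each output. The results are expressed through the \emph{port graph}, whose vertices are the input and output spaces and whose edges are those of the DAG.

The connected components of the port graph can be found in $O(n)$ runs for $n$ laboratories. The main result, Theorem~\ref{main}, states that nothing further can be learnt about a randomly chosen model in $o(D/n^{3/2})$ runs. Here $D$ measures how many spanning trees can be packed into each component, with capacities counted in qubits and the result expressed as a dimension. This has three consequences.
\begin{enumerate}
\item Suppose that all edges have dimension $d$ and the port graphs are forests. For fixed $n$, distinguishing two given structures then takes either $O(1)$ or $\Theta(d)$ runs, according to whether their components differ or agree. The second case includes structures with opposite causal orders between two laboratories.
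\item If every edge carries a single qubit, discovery takes $2^{\Theta(n)}$ runs in the worst case.
\item A two-layer random brickwork with a fixed number of gates imitates a Haar-random unitary until the number of forward queries is of the order of the overlap dimension.
\end{enumerate}
A coarser result, Theorem~\ref{criterion}, covers arbitrary pairs of noiseless structures. For fixed $n$, the number of runs is polynomially related to the smallest dimension of a cut on which the two port graphs disagree.

Earlier work on quantum causal discovery has mainly concerned algorithms. That of Giarmatzi and Costa \cite{GC} starts from the full process matrix. Those of Bai \emph{et al.} \cite{Bai} use, under assumptions on noise and on the strength of influences, a number of runs polynomial in the number of systems and in their \emph{dimension}. Chiribella and Ebler \cite{CE} found a quantum advantage in identifying a reversible relation between two whole variables. In the models considered here the comparison is reversed, because a laboratory can have several parents and several children.

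The closest earlier result is the gluing lemma of Schuster, Haferkamp and Huang \cite{SHH}. It states that two Haar-random gates overlapping on a system of dimension $d$ reproduce $t$ uses of one Haar-random gate, up to a multiplicative error $O(t^2/d)$. Those authors point out that this hides couplings which would be evident in a classical circuit, and their lemma already yields a lower bound of order $\sqrt d$ in the first item above. Related results concern alternating row and column gates \cite{HM} and locally randomised entangled states \cite{LKC}. Theorem~\ref{main} goes beyond the gluing lemma in two respects. It reaches the optimal order $d$, and it applies when all overlaps are single qubits, where that lemma gives no bound. The conclusion concerns outcome probabilities, since the multiplicative approximation breaks down at $t\sim\sqrt d$.

Several ingredients are borrowed. The step-by-step variance estimate is modelled on the growth of Plancherel-random Young diagrams \cite{Kerov,Fulman}, which also governs the testing of spectra \cite{OW}. The use of an operator inequality to handle adaptivity follows the chain rule for the geometric R\'enyi divergence \cite{FF}. The required operators are controlled by a noncommutative form of the usual induction for polymer systems \cite{GK}. The upper bounds are applications of known swap-test estimators \cite{BOW,BGW}.

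Sec.~\ref{models} defines the models and the experiments. The bounds are stated in Sec.~\ref{discovery}, and compared with the classical case in Sec.~\ref{classical}. Random circuits are treated in Sec.~\ref{beyond}. The two longer proofs are in the appendices.

\section{Noiseless causal models}\label{models}

\subsection{Mechanisms}

Consider $n$ laboratories $L_j$ with input spaces $I_j$ and output spaces $O_j$. A laboratory without parents is taken to have trivial input, and one without children trivial output. The remaining input and output spaces are called \emph{ports}. Port $x$ has Hilbert space ${\cal H}_x$, of dimension $q_x$.

\begin{definition}[Structure]
A \textbf{structure} $G$ is a DAG on the laboratories together with an integer $d_e\geq2$ for each edge $e$. Its \textbf{port graph} has the ports as vertices, and a \textbf{wire} of dimension $d_e$ between $O_k$ and $I_j$ for each edge $e=(L_k,L_j)$. It is required that $q_x=\prod_{e\ni x}d_e$ for every port.
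\end{definition}

Whenever two structures are compared, they have the same laboratories and the same dimensions $q_x$. The \emph{components} of a structure are the connected components of its port graph, regarded as sets of ports.

\begin{definition}[Noiseless model]
A \textbf{noiseless model} with structure $G$ is a process matrix
\begin{equation}
W=\ket{w}\!\left\langle w\right|,\qquad
\ket{w}=\Big(\bigotimes_x U_x\Big)\bigotimes_e\Ket{\id}_e,\qquad
\Ket{\id}_e=\sum_{i=1}^{d_e}\ket{i}\ket{i},
\label{model}
\end{equation}
where the two halves of $\Ket{\id}_e$ belong to the two ends of $e$, and each $U_x:\bigotimes_{e\ni x}\mathbb{C}^{d_e}\to{\cal H}_x$ is unitary. The $U_x$ are called \textbf{frames}.
\end{definition}

These are the MQCMs of Ref.~\cite{CS} with unitary mechanisms. At an output port, the frame specifies the factorisation into source spaces. At an input port, it is the mechanism from the parent space to the input. A child that knows its frame can recover each incoming wire perfectly, whatever the other laboratories do. Every parent is therefore a direct cause of each of its children.

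\subsection{Interventions}

An experiment with $t$ runs is described by positive operators $M_z$ on $t$ copies of the ports. Outcome $z$ occurs with the probability given by the generalised Born rule \cite{OCB},
\begin{equation}
p(z|W)=\tr\left[M_z\,W^{\otimes t}\right].
\label{born}
\end{equation}
The use of port $x$ in run $s$ is called the \emph{step} $(x,s)$. In that step the experimenter sends a system if $x$ is an output port, and receives one if $x$ is an input port.

\begin{definition}[Admissible experiment]\label{admissible}
An experiment is \textbf{admissible} for $G$ if its steps can be listed in an order with the following properties.
\begin{enumerate}
\item At each port, the runs appear in increasing order.
\item For each edge $(L_k,L_j)$ and each run $s$, the step $(O_k,s)$ precedes $(I_j,s)$.
\item There are positive operators $K_\ell$ on the systems of the first $\ell$ steps, beginning with $K_0=1$ and ending with $\sum_zM_z$, such that
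\begin{equation}
K_\ell=K_{\ell-1}\otimes\id\quad\text{at an input step},\qquad
\tr_\ell K_\ell=K_{\ell-1}\quad\text{at an output step}.
\label{tester}
\end{equation}
\end{enumerate}
\end{definition}

Conditions \eqref{tester} hold for every quantum circuit that sends and receives systems in the listed order, with arbitrary memory and arbitrary operations in between \cite{GW,CDP}.

In particular, the laboratories may act in each run on their inputs and on their shares of a common memory, and the whole memory may be processed jointly between runs. Such an experiment is admissible for \emph{every} structure. Operations in different laboratories commute, so they can be listed in any order compatible with the DAG without changing $M_z$. The local instruments of Ref.~\cite{CS} are a special case. The definition also covers laboratories that process all runs together, and communication within a run when the structures being compared share a causal order.

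The \emph{cost} $R(G,G')$ is the least number of runs of an experiment that is admissible for both structures and names the correct one with probability at least $2/3$, for every choice of frames.

\subsection{Cuts and spanning trees}

For a set $S$ of ports, the \emph{cut dimension} $r_G(S)$ is the product of $d_e$ over the wires with exactly one end in $S$. Cuts will give the upper bounds. The lower bound involves a related quantity.

\begin{definition}[Strength]
A structure has \textbf{strength} at least $D\geq1$ if each component has a probability distribution over its spanning trees $\cal T$ such that
\begin{equation}
D^{\Pr[e\in{\cal T}]}\leq d_e\qquad\text{for every wire $e$ of the component.}
\label{strength}
\end{equation}
\end{definition}

For example, if all wires have dimension $d$ and each component contains $k$ edge-disjoint spanning trees, the strength is at least $d^k$. Every spanning tree meets every port of its component, so
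\begin{equation}
q_x\geq D\qquad\text{for all }x.
\label{qD}
\end{equation}

\subsection{Examples}\label{examples}

\subsubsection{A ladder}
Let $n\geq6$, and let each $L_j$ send a wire of dimension $d$ to $L_{j+1}$ and another to $L_{j+2}$, whenever these exist. The port graph is the path
\begin{equation*}
I_2-O_1-I_3-O_2-\dots-O_{n-2}-I_n-O_{n-1},
\end{equation*}
which has strength $d$. The laboratories $L_3,\dots,L_{n-2}$ all have input and output dimension $d^2$. Permuting them gives $(n-4)!$ structures with the same single component and different causal orders. For $n=6$ there are two: in one $L_3$ causes $L_4$, and in the other $L_4$ causes $L_3$.

\subsubsection{Qubit wires}
Take $h\geq1$ source laboratories, $h$ sink laboratories and four more, $X,A,B,Y$, so that $n=2h+4$. Each source sends a qubit to each sink and to each of $A,B,Y$. Each of $X,A,B$ sends a qubit to each sink. Three further qubit wires form the chain $X\to A\to B\to Y$ in one structure, and $X\to B\to A\to Y$ in the other.

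The ports of the sources and sinks form a complete bipartite graph. By symmetry, a uniformly random spanning tree of this graph contains each of its wires with probability $(2h-1)/h^2\leq2/h$. Each of the other six ports has $h$ wires to this graph, and can be attached by one chosen uniformly. Both structures are therefore connected, with strength at least $2^{h/2}=2^{n/4-1}$.

\section{Causal discovery}\label{discovery}

\subsection{Discovery using cuts}

Suppose that each laboratory stores its input, and sends out half of a maximally entangled pair whose other half it keeps. After one run the memories hold the state $W/\tr W$. By Eq.~\eqref{model}, the marginal $\rho_S$ of this state on a set $S$ of ports is proportional to a projector of rank $r_G(S)$, for every choice of frames.

\begin{proposition}\label{upper}
The following hold for noiseless models.
\begin{enumerate}
\item If $r_G(S)=r$ and $r_{G'}(S)\geq2r$ for some $S$, then $R(G,G')\leq11r$. If only $r_{G'}(S)>r$ is assumed, then $R(G,G')\leq11r^2$.
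\item The components can be found with probability at least $2/3$ in $10n+8$ runs.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, store $t$ runs and measure the average of the $\binom t2$ operators that swap two copies of $S$, as in Ref.~\cite{BOW}. The mean is $\tr\rho_S^2$, the inverse of the cut dimension. Distinct swaps are uncorrelated, because a flat spectrum gives $\tr\rho_S^3=(\tr\rho_S^2)^2$. The variance is thus at most $2/[t(t-1)]$. If the two possible means differ by at least $1/(2b)$, Chebyshev's inequality bounds the error probability by $32b^2/[t(t-1)]$. This is below $1/3$ for $t=11b$. The two cases are $b=r$ and $b=r^2$.

For the second claim, follow Ref.~\cite{BGW}: store two runs and measure the swap of each port separately. The product of the outcomes over $S$ has mean $1/r_G(S)$. It is always $1$ if $S$ is a union of components, and otherwise equals $1$ with probability at most $3/4$. After $5n+4$ repetitions, the probability that some other set has given $1$ every time is at most $4^n(3/4)^{5n+4}<1/3$.
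\end{proof}

Cuts determine the whole structure. The set $\{O_k,I_j\}$ has cut dimension $q_{O_k}q_{I_j}/d_e^2$ if there is a wire $e$ between the two ports, and $q_{O_k}q_{I_j}$ otherwise. Testing each pair $O(\log n)$ times therefore finds the DAG in $O(q^2n^2\log n)$ runs, where $q=\max_xq_x$.

\subsection{What few runs reveal}

Let $\overline W_G$ be the average of $W^{\otimes t}$ over independent Haar-random frames, and let $p_G(z)=\tr[M_z\overline W_G]$. The frames are drawn once and are the same in all runs. Write $\Delta(p,p')=\frac12\sum_z|p(z)-p'(z)|$ for the total variation distance. The main result is proved in Appendix~\ref{mainproof}.

\begin{theorem}\label{main}
Let $G$ be a structure on $n$ laboratories with strength at least $D$, and suppose that
\begin{equation*}
\delta:=\frac{36\,n^{3/2}\,t}{D}<1 .
\end{equation*}
For every $t$-run experiment admissible for $G$, one has $\Delta(p_G,p_0)\leq\delta/2$, where $p_0$ is a probability distribution that depends only on the experiment, the dimensions of the ports and the components.

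Consequently, if $G$ and $G'$ have the same components and both have strength at least $D$, then
\begin{equation}
R(G,G')\geq\frac{D}{108\,n^{3/2}} .
\label{lower}
\end{equation}
\end{theorem}

The idea is to compare $\overline W_G$ with a reference process in which the runs are symmetrised jointly over each component. The two commute, so they have a likelihood ratio. Once $t\gg\sqrt D$, this ratio can have exponentially large eigenvalues, and a multiplicative comparison is no longer possible. However, an experimenter cannot choose what arrives at an input port. Sending a system leaves the second moment of the ratio unchanged, while receiving one increases it by a factor of at most $1+O(n^2t/D^2)$. As there are at most $nt$ input steps, the second moment stays close to $1$.

\subsection{Consequences}

\begin{corollary}\label{forests}
Let $G\neq G'$ be structures whose port graphs are forests and whose wires all have dimension $d$. If their components differ, then $R(G,G')\leq11$. Otherwise,
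\begin{equation*}
\frac{d}{108\,n^{3/2}}\leq R(G,G')\leq11d .
\end{equation*}
\end{corollary}
\begin{proof}
If the components differ, some set has cut dimension $1$ in one structure and at least $2$ in the other, and Proposition~\ref{upper} applies. If they agree, the lower bound is Eq.~\eqref{lower} with $D=d$.

For the upper bound, take a component on which the two trees $\cal T$ and ${\cal T}'$ differ, and let $m$ be their number of wires. Removing a wire of $\cal T$ defines a cut. A wire of ${\cal T}'$ crosses as many of these $m$ cuts as the distance between its ends in $\cal T$. This distance is at least $1$ for every wire, and at least $2$ for one of them. Some cut is therefore crossed by two or more wires of ${\cal T}'$. Its dimension is $d$ in $G$ and at least $d^2$ in $G'$, and Proposition~\ref{upper} applies again.
\end{proof}

In the ladder with six laboratories, finding the direction of causation between $L_3$ and $L_4$ thus takes $\Theta(d)$ runs. This is exponential in the number of qubits, although each laboratory has at most two parents and the cause sends $\log_2d$ qubits perfectly to its effect. In the general ladder, $o(d/n^{3/2})$ runs give a vanishing advantage in distinguishing any two of the $(n-4)!$ orders.

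Narrow wires do not remove the difficulty.

\begin{corollary}\label{qubits}
Consider the noiseless models on $n$ laboratories in which every wire is a qubit. Their DAG can be found with probability at least $2/3$ in $O(4^nn^2\log n)$ runs. For even $n\geq6$, there are port dimensions for which this requires at least $2^{n/4}/(216\,n^{3/2})$ runs.
\end{corollary}
\begin{proof}
The upper bound is the pairwise test above, with $q\leq2^{n-1}$. The lower bound is Eq.~\eqref{lower} applied to the second example of Sec.~\ref{examples}.
\end{proof}

Odd $n$ is covered by adding a trivial laboratory.

The linear dependence on $D$ is optimal for qubit wires too. Take four blocks $B_0,\dots,B_3$, each with $2k$ sources and $2k$ sinks and a qubit wire from every source to every sink. A link from one block to another consists of $k$ qubit wires, from the $i$th source of the first to the $i$th sink of the second for $i\leq k$. Let $G$ link the blocks in the order $0,1,2,3$, and $G'$ in the order $0,2,1,3$. Choosing a uniform spanning tree in each block and a uniform wire in each link shows that both have strength at least $2^k$. The ports of $B_0\cup B_1$ have cut dimension $2^k$ in $G$ and $2^{3k}$ in $G'$. Hence $R(G,G')$ equals $2^k$ up to a factor $O(k^{3/2})$.

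For structures that mix narrow and wide cuts arbitrarily, there is a criterion that is complete but less sharp. It is proved in Appendix~\ref{criterionproof}, by a multiplicative estimate of the kind used in Ref.~\cite{SHH}.

\begin{theorem}\label{criterion}
For each $n$ there are constants $a_n,\alpha_n>0$ with the following property. Let $G\neq G'$ be structures on $n$ laboratories, and let $r$ be the least value of $\min\{r_G(S),r_{G'}(S)\}$ over the sets $S$ with $r_G(S)\neq r_{G'}(S)$. Then
\begin{equation*}
a_n\,r^{\alpha_n}\leq R(G,G')\leq11r^2 .
\end{equation*}
\end{theorem}

For a fixed number of laboratories, two noiseless structures can therefore be distinguished in a number of runs polynomial in the number of qubits exactly when they disagree on a cut that, in one of them, carries logarithmically many qubits.

\subsection{Faithfulness}

In Ref.~\cite{CS}, a model is faithful if its process matrix contains Hilbert--Schmidt terms of every type that its DAG allows. A noiseless model contains the terms of type $O_kI_j$ that identify its edges. It lacks some other types, such as $I_j$, because unitary channels are unital.

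The lower bounds nevertheless apply to faithful models. For each mechanism $T_j$, choose a channel $T_j'$ that contains all allowed types, for instance a small generic perturbation of the completely depolarising channel. The mechanisms $(1-\epsilon)T_j+\epsilon T_j'$ then define a faithful model for all but finitely many $\epsilon\in(0,1)$. Every noiseless model is thus a limit of faithful models with the same DAG. Since Eq.~\eqref{born} is continuous in $W$, an experiment that succeeds with probability at least $2/3$ on all faithful models in a neighbourhood of the noiseless ones also does so on the noiseless ones.

\section{Classical limit}\label{classical}

A noiseless model becomes classical when every frame maps the product basis of its wires onto a known pointer basis of the port. The frames are then bijections between finite sets. As in the quantum case they are unknown, so the experimenter does not know how an output is divided among the children.

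\begin{proposition}
The DAG of a classical noiseless model can be found with probability at least $2/3$ in $2n\lceil\log_2(3n^2)\rceil$ runs, whatever the dimensions of its wires.
\end{proposition}
\begin{proof}
Let every laboratory record its input and prepare a uniformly random pointer state. Repeat with the same preparations, except that $L_k$ draws its state afresh. The input of $L_j$ changes with probability $1-1/d_e\geq1/2$ if there is an edge $e=(L_k,L_j)$, and never changes otherwise. After $\lceil\log_2(3n^2)\rceil$ such pairs of runs for each $k$, the probability that some edge has been missed is at most $1/3$.
\end{proof}

A similar test works for quantum models if the factorisation of each output into source spaces is known, even when their destinations are not. Prepare pure states on all source spaces, and in a second run replace one of them by an orthogonal state. Every laboratory receives a pure state, and only the addressee of the changed wire receives a different one. Swap tests identify it with probability $1/2$. The assumption that the factorisation is unknown is thus necessary for the lower bounds. The identifiability theorem of Ref.~\cite{CS} does not require the factorisation to be known.

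This comparison locates the difference between the two theories. A definite classical value of an output fixes the value on every wire, however the output is split. A pure quantum state prepared in ignorance of the splitting is typically entangled across the wires, and each child receives a highly mixed state.

\section{Beyond causal discovery}\label{beyond}

A structure in which every laboratory is a source or a sink describes a two-layer circuit. The frames give its gates, and the wires are the overlaps between gates of different layers. A \emph{forward query} is one use of the unitary channel implemented by the circuit.

\begin{corollary}\label{circuits}
Consider a two-layer circuit of $n$ independent Haar-random gates, whose port graph is connected and has strength at least $D$. For every algorithm making $t$ adaptive forward queries, the outcome distributions for this circuit and for a Haar-random unitary on the whole system are at distance at most $36\,n^{3/2}t/D$.
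\end{corollary}
\begin{proof}
Assume $\delta<1$, as otherwise there is nothing to prove. The algorithm is an admissible experiment, so its distribution for the circuit is within $\delta/2$ of $p_0$.

A Haar-random unitary is distributed as the circuit preceded by an independent Haar-random unitary $H$. For fixed $H$, absorbing $H$ into the algorithm gives another admissible experiment. This experiment has the same $p_0$, because the reference process \eqref{reference} of a connected structure commutes with $V^{\otimes t}$ for every unitary $V$ on all the output ports together. Averaging over $H$ shows that the distribution for the Haar-random unitary is also within $\delta/2$ of $p_0$.
\end{proof}

The brickwork of Ref.~\cite{SHH} on an open line of patches of dimension $d$ has a path as its port graph. To see this, add a random single-patch gate at each end, which does not change the ensemble. Thus $D=d$, and the brickwork withstands $o(d/n^{3/2})$ queries.

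The dependence on $d$ is optimal when there are at least four patches. Exchanging two interior ports of the same kind gives a different path, and by Corollary~\ref{forests} the two ensembles are separated by a distance of at least $1/3$ with $11d$ queries. They differ by a fixed permutation of tensor factors, so they are equally distinguishable from the Haar ensemble. Each is therefore separated from it by a distance of at least $1/6$.

\section{Conclusions}

The identifiability of Markov quantum causal models cannot be strengthened to discovery in a number of runs polynomial in the number of qubits. This remains so for noiseless mechanisms, either with two parents per laboratory or with one qubit per edge. When the port graphs are forests of equal wires, the dependence on the wire dimension has been determined exactly.

Some gaps remain. The factor $n^{3/2}$ has not been optimised, and the upper bounds use quantum memory, so local instruments alone may need more runs. For highly connected port graphs, the strength can be much smaller than the smallest cut on which two structures disagree. The exponents in Corollary~\ref{qubits} do not match for this reason. Where between these two quantities the true cost lies is left open.

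\appendix

\section{Proof of theorem \ref{main}}\label{mainproof}

The bound \eqref{lower} follows from the first statement. Success with probability $2/3$ for all frames implies $\Delta(p_G,p_{G'})\geq1/3$, and hence $\delta\geq1/3$. It remains to prove the first statement.

\subsection{The averaged process}

For $\sigma\in S_t$, let $|\sigma|$ be $t$ minus the number of cycles of $\sigma$. This is the least number of transpositions with product $\sigma$, and is invariant under inversion and conjugation. Regard $S_s$ as the subgroup that fixes $s+1,\dots,t$. The element $J_{s+1}=\sum_{i\leq s}(i\;\,s{+}1)$ of the group algebra commutes with $S_s$. Each element of $S_{s+1}\setminus S_s$ is uniquely of the form $(i\;\,s{+}1)\sigma$ with $i\leq s$ and $\sigma\in S_s$, and
\begin{equation}
|(i\;\,s{+}1)\,\sigma|=|\sigma|+1 .
\label{insert}
\end{equation}
This gives the identity of Jucys \cite{Jucys},
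\begin{equation}
c_s(q):=\sum_{\sigma\in S_s}q^{-|\sigma|}\sigma=\prod_{i=1}^{s}\Big(1+\frac{J_i}{q}\Big).
\label{jucys}
\end{equation}
The element $c_s(q)$ is central in $\mathbb{C}[S_s]$. For $s\leq q$ it is positive and invertible, since $\norm{J_i}\leq i-1$.

Permutations act on the copies of a port, and a superscript will indicate the port. A \emph{configuration} $\pi=(\pi_x)$ assigns a permutation to each port. It is identified with the operator $\bigotimes_x\pi_x$, and has weight
\begin{equation}
\omega(\pi)=\prod_{e=\{x,y\}}d_e^{-|\pi_x\pi_y^{-1}|}.
\label{weight}
\end{equation}
The weight is unchanged if all the $\pi_x$ are inverted, or are multiplied by a common permutation on either side.

\begin{lemma}\label{average}
For every structure and every $t$, one has $\overline W_G=NFC^{-1}$, where
\begin{equation}
F=\sum_\pi\omega(\pi)\,\pi,\qquad
N=\prod_{x\text{ input}}q_x^{-t}\,c_t^x(q_x)^{-1},\qquad
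C=\prod_{x\text{ output}}c_t^x(q_x).
\label{FNC}
\end{equation}
The operators $N$ and $C$ are positive and commute with all configurations.
\end{lemma}
\begin{proof}
This is the usual Weingarten formula \cite{CSn}. By Schur--Weyl duality, averaging over conjugation by $U^{\otimes t}$ in dimension $q$ is the orthogonal projection onto the span of the permutations. The map $X\mapsto\sum_\sigma\sigma\tr[\sigma^{-1}X]$ vanishes on the orthogonal complement of that span. On the span it is positive definite, and acts as multiplication by $q^tc_t(q)$. Thus $c_t(q)$ is positive and invertible on $(\mathbb{C}^q)^{\otimes t}$, and the projection is this map followed by multiplication by $q^{-t}c_t(q)^{-1}$.

Apply the projection at every port of Eq.~\eqref{model}. A wire $\{x,y\}$ contributes the factor $d_e^{\,t-|\pi_x\pi_y^{-1}|}$. The claim follows because $\prod_ed_e=\prod_{x\text{ output}}q_x$.
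\end{proof}

For a component $V$, let $P_V=\sum_{\sigma\in S_t}\bigotimes_{x\in V}\sigma^x$, which is $t!$ times a projector. The reference process and its distribution are
\begin{equation}
W_0=N\prod_VP_V\geq0,\qquad p_0(z)=\tr[M_zW_0].
\label{reference}
\end{equation}
They depend on $G$ only through its components. That $p_0$ is normalised is shown below.

The operators \eqref{FNC} factorise over the components, and $P_VF_V=F_VP_V=t!\,F_V$. The Hermitian operator $Z=C^{-1}\prod_V(F_V/t!)$ therefore commutes with $W_0$, and $\overline W_G=W_0Z$. In a common eigenbasis, the Cauchy--Schwarz inequality gives $p_G(z)^2\leq p_0(z)\tr[M_zW_0Z^2]$. In particular $p_G$ vanishes wherever $p_0$ does, and summing over the other outcomes yields
\begin{equation}
\sum_z\frac{p_G(z)^2}{p_0(z)}\leq\tr\Big[\sum_zM_z\,Q\Big],\qquad
Q:=W_0Z^2=NC^{-2}\prod_V\frac{F_V^2}{t!}.
\label{chi}
\end{equation}
The right-hand side will be bounded one step at a time.

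\subsection{Connected configurations}

Fix a component $V$, with $m+1$ ports. Since $m\leq2n$ and $\delta<1$,
\begin{equation}
\frac{mt}{D}\leq\frac1{18},
\label{small}
\end{equation}
and $t\leq q_x$ for every port by Eq.~\eqref{qD}. The group algebras are then faithfully represented, and are identified with their images. All norms are operator norms.

Fix a port $x_0\in V$, the \emph{root}. A configuration on $V$ is \emph{rooted} if $\pi_{x_0}$ is the identity. It is \emph{connected on} a set $\Gamma$ of runs, with $|\Gamma|\geq2$, if its permutations fix all runs outside $\Gamma$ and generate a group that is transitive on $\Gamma$.

\begin{lemma}\label{polymer}
For $2\leq k\leq t$, the total weight $\phi_k$ of the rooted configurations connected on a given set of $k$ runs satisfies
\begin{equation*}
\phi_k\leq(k-2)!\,\Big(\frac{3m}{D}\Big)^{k-1}.
\end{equation*}
\end{lemma}
\begin{proof}
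For a spanning tree $\cal T$, let $\ell_{\cal T}(\pi)$ be the sum of $|\pi_x\pi_y^{-1}|$ over its wires. By Eq.~\eqref{strength} and convexity,
\begin{equation*}
\omega(\pi)\leq D^{-\mathbb{E}\,\ell_{\cal T}(\pi)}\leq\mathbb{E}\,D^{-\ell_{\cal T}(\pi)} .
\end{equation*}
It is thus enough to bound the sum of $D^{-\ell_{\cal T}(\pi)}$ for a fixed tree.

Orient its wires away from the root, and put $\sigma_e=\pi_y\pi_x^{-1}$ for a wire from $x$ to $y$. This is a bijection between rooted configurations on the $k$ runs and $m$-tuples in $S_k$. A configuration and its tuple generate the same group.

By iterating Eq.~\eqref{insert}, each $\sigma_e$ is a product of $|\sigma_e|$ transpositions whose larger entries strictly decrease from left to right. The set of these transpositions determines $\sigma_e$. Consider the multigraph on the $k$ runs with $m$ parallel edges between each pair, one for each wire of $\cal T$. The tuple is encoded injectively by a subgraph with $\ell_{\cal T}(\pi)$ edges, and this subgraph is connected if the group is transitive.

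Every connected spanning subgraph contains a spanning tree, and by Cayley's formula the multigraph has $k^{k-2}m^{k-1}$ of these. Summing freely over the other edges gives
\begin{equation*}
\phi_k\leq k^{k-2}\Big(\frac mD\Big)^{k-1}\Big(1+\frac1D\Big)^{mk(k-1)/2}.
\end{equation*}
By Eq.~\eqref{small}, the last factor is at most $e^{(k-1)/36}$. Moreover, $k^{k-2}/(k-2)!\leq k^k/k!\leq e^{k-1}$. The claim follows from $e^{37/36}<3$.
\end{proof}

Partway through an experiment, each port $x$ has been used in the first $t_x$ runs. A configuration is \emph{available} if $\pi_x\in S_{t_x}$ for all $x$. For a set $\Lambda\subseteq\{1,\dots,t\}$, let $f_\Lambda$ be the sum of $\omega(\pi)\pi$ over the available rooted configurations that fix all runs outside $\Lambda$. Write $f$ for $f_{\{1,\dots,t\}}$. These operators are Hermitian, and $f_\varnothing=\id$.

\begin{lemma}\label{ratio}
For any counts $t_x\leq t$ and any root, every $f_\Lambda$ is invertible, and
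\begin{equation}
\norm{f_{\Lambda\setminus\Gamma}\,f_\Lambda^{-1}}\leq2^{|\Gamma|}\qquad\text{for all }\Gamma\subseteq\Lambda .
\label{ratiobound}
\end{equation}
\end{lemma}
\begin{proof}
Use induction on $|\Lambda|$. A configuration is the product of its restrictions to the orbits of the group it generates. These restrictions commute, their weights multiply, and they are all available exactly when the configuration is. Sorting configurations by the orbit $\Gamma$ of a run $u\in\Lambda$ gives
\begin{equation*}
f_\Lambda=f_{\Lambda\setminus\{u\}}+\sum_{u\in\Gamma\subseteq\Lambda,\;|\Gamma|\geq2}\Phi_\Gamma\,f_{\Lambda\setminus\Gamma}.
\end{equation*}
Here $\Phi_\Gamma$ is the weighted sum of the available rooted configurations connected on $\Gamma$, so that $\norm{\Phi_\Gamma}\leq\phi_{|\Gamma|}$. Thus $f_\Lambda=(\id+A)f_{\Lambda\setminus\{u\}}$ with $A=\sum_\Gamma\Phi_\Gamma f_{\Lambda\setminus\Gamma}f_{\Lambda\setminus\{u\}}^{-1}$. The induction hypothesis, Lemma~\ref{polymer} and Eq.~\eqref{small} give
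\begin{equation*}
\norm{A}\leq\sum_{k=2}^t\binom{t-1}{k-1}\phi_k\,2^{k-1}\leq\sum_{k\geq2}\Big(\frac{6mt}{D}\Big)^{k-1}\leq\frac12 .
\end{equation*}
Hence $f_\Lambda$ is invertible, and $f_{\Lambda\setminus\{u\}}f_\Lambda^{-1}=(\id+A)^{-1}$ has norm at most $2$. For a general nonempty $\Gamma$, choose $u\in\Gamma$ and write
\begin{equation*}
f_{\Lambda\setminus\Gamma}f_\Lambda^{-1}=\big(f_{\Lambda\setminus\Gamma}f_{\Lambda\setminus\{u\}}^{-1}\big)\big(f_{\Lambda\setminus\{u\}}f_\Lambda^{-1}\big).
\end{equation*}
The first factor has norm at most $2^{|\Gamma|-1}$ by induction.
\end{proof}

\subsection{A single step}

For counts $(t_x)$ on $V$, define $F$, $N$ and $C$ as in Eq.~\eqref{FNC}, with $t$ replaced by $t_x$ at each port and the sum restricted to available configurations. Put
\begin{equation}
\mu=\min_{x\in V}t_x,\qquad P=\sum_{\sigma\in S_\mu}\bigotimes_{x\in V}\sigma^x,\qquad
W_0=NP,\qquad Q=\frac{NC^{-2}F^2}{\mu!}.
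\label{partial}
\end{equation}
These operators act on the systems used so far. Initially $W_0=Q=1$. At the end they are the factors belonging to $V$ in Eqs.~\eqref{reference} and \eqref{chi}.

Suppose that the root satisfies $t_{x_0}=\mu$. Every available configuration is then uniquely an available rooted one multiplied on the left by a common element of $S_\mu$. Conjugation by such an element leaves $f$ unchanged. Therefore
\begin{equation}
F=Pf=fP,\qquad Q=NC^{-2}Pf^2 .
\label{rooted}
\end{equation}

\begin{lemma}\label{step}
Consider a step $(x,s+1)$ with $x\in V$, in an order satisfying conditions 1 and 2 of Definition~\ref{admissible}. Denote the operators after the step by a prime.
\begin{enumerate}
\item If $x$ is an output port, then $W_0'=W_0\otimes\id$ and $Q'=Q\otimes\id$.
\item If $x$ is an input port, and $\tr_{\rm new}$ is the trace over the new system, then
\begin{equation*}
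\tr_{\rm new}W_0'=W_0,\qquad
\tr_{\rm new}Q'\leq\Big[1+s\Big(\frac{18m}{D}\Big)^2\Big]\,Q .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Output port.} Every neighbour $y$ of $x$ has $t_y\leq s$, so $\mu$, $P$ and $N$ do not change. The new configurations are obtained by replacing $\pi_x\in S_s$ with $(i\;\,s{+}1)\pi_x$. By Eq.~\eqref{insert}, this increases $|\pi_x\pi_y^{-1}|$ by one for every neighbour, and so divides the weight by $q_x$. Thus $F'=(1+J_{s+1}^x/q_x)F$. By Eq.~\eqref{jucys}, $C$ acquires the same factor. That factor commutes with $F$, and cancels in $Q'$.

\emph{Input port.} Let $\E$ be the linear map that keeps a configuration if $\pi_x$ fixes $s+1$, and sends it to zero otherwise. It commutes with left and right multiplication by configurations that were available before the step. For any linear combination $Y$ of configurations available after the step,
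\begin{equation*}
\tr_{\rm new}Y=\E\big[(q_x+J_{s+1}^x)\,Y\big].
\end{equation*}
Indeed, at port $x$ both sides send $\sigma\in S_s$ to $q_x\sigma$, and $(i\;\,s{+}1)\sigma$ to $\sigma$. Since $N'=(q_x+J_{s+1}^x)^{-1}N$, it follows that
\begin{equation}
\tr_{\rm new}[N'Y]=N\,\E[Y].
\label{trace}
\end{equation}
The operator $C$ does not change. There are now two cases.

Suppose first that $\mu$ increases, from $s$ to $s+1$. Then $x$ has the least count both before and after the step, and can be taken as the root. With this choice $f'=f$, and $f$ acts trivially at $x$. Also $\E[P']=P$, so $\E[P'f^2]=Pf^2$. Eqs.~\eqref{rooted} and \eqref{trace} give $\tr_{\rm new}W_0'=W_0$ and $\tr_{\rm new}Q'=Q$.

Suppose instead that $\mu$ does not change. Then $P'=P$, and Eq.~\eqref{trace} gives the claim for $W_0$. Some port other than $x$ has count $\mu$; take it as the root. Write
\begin{equation*}
f'=f+\sum_{i=1}^sg_i,
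\end{equation*}
where $g_i$ collects the terms with $\pi_x(s+1)=i$. A product $\pi_x^{-1}\tilde\pi_x$ fixes $s+1$ exactly when $\pi_x(s+1)=\tilde\pi_x(s+1)$. The map $\E$ therefore removes all cross terms from $f'^2=f'^\dagger f'$, leaving
\begin{equation}
\E[f'^2]=f^2+\sum_{i=1}^sg_i^\dagger g_i .
\label{orthogonal}
\end{equation}

In every term of $g_i$, the orbit $\Gamma$ of $s+1$ also contains $i$. On the runs outside $\Gamma$, availability is the same before and after the step. Hence
\begin{equation*}
g_i=\sum_{\Gamma\supseteq\{i,s+1\}}\Phi_{\Gamma,i}\;f_{\{1,\dots,t\}\setminus\Gamma},
\end{equation*}
where $\Phi_{\Gamma,i}$ is the weighted sum of some of the rooted configurations connected on $\Gamma$. Lemmas~\ref{polymer} and \ref{ratio} give
\begin{equation*}
\norm{g_if^{-1}}\leq\sum_{k=2}^t\binom{t-2}{k-2}\phi_k\,2^k
\leq\frac{12m}{D}\sum_{k\geq2}\Big(\frac{6mt}{D}\Big)^{k-2}\leq\frac{18m}{D}.
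\end{equation*}
Thus $g_i^\dagger g_i\leq(18m/D)^2f^2$, and Eq.~\eqref{orthogonal} implies
\begin{equation*}
\E[f'^2]\leq\big[1+s(18m/D)^2\big]f^2 .
\end{equation*}
Both sides commute with $P$, because $f$ and $f'$ do, and also with $N$ and $C$. The inequality is therefore preserved on multiplying by the positive operator $NC^{-2}P$. By Eqs.~\eqref{rooted} and \eqref{trace}, the result is the claim for $Q$.
\end{proof}

\subsection{Combining the steps}

Let $Q_\ell$ and $W_{0,\ell}$ be the tensor products over all components of the operators \eqref{partial} after $\ell$ steps. Each step changes one factor and the others are positive, so Lemma~\ref{step} holds for the products as well.

Now use Eq.~\eqref{tester}. At an output step,
\begin{equation*}
\tr[K_\ell Q_\ell]=\tr[(\tr_\ell K_\ell)\,Q_{\ell-1}]=\tr[K_{\ell-1}Q_{\ell-1}].
\end{equation*}
At an input step $(x,s+1)$, since $m\leq2n$,
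\begin{equation*}
\tr[K_\ell Q_\ell]=\tr[K_{\ell-1}\tr_\ell Q_\ell]\leq\big[1+s(36n/D)^2\big]\tr[K_{\ell-1}Q_{\ell-1}].
\end{equation*}
The same calculation shows that $\tr[K_\ell W_{0,\ell}]=1$ for all $\ell$, so $p_0$ is a probability distribution. There are at most $n$ input ports, and $s$ ranges over $0,\dots,t-1$ at each. Eq.~\eqref{chi} therefore gives
\begin{equation*}
\sum_z\frac{p_G(z)^2}{p_0(z)}\leq\exp\Big[n\,\frac{t^2}2\Big(\frac{36n}{D}\Big)^2\Big]=e^{\delta^2/2}.
\end{equation*}
Finally, by the Cauchy--Schwarz inequality and $\delta<1$,
\begin{equation*}
4\,\Delta(p_G,p_0)^2\leq\sum_z\frac{[p_G(z)-p_0(z)]^2}{p_0(z)}\leq e^{\delta^2/2}-1\leq\delta^2 .
\end{equation*}
This proves the theorem.

\section{Proof of theorem \ref{criterion}}\label{criterionproof}

The number $r$ is well defined because cuts determine the structure. The upper bound is Proposition~\ref{upper}. At least one run is always needed, so for the lower bound one may assume $r>1$.

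Put $b=n^2$ and $\theta_i=r^{1/b^i}$. The two structures together have fewer than $b$ wires. For some $i\in\{0,\dots,b-1\}$, therefore, no wire has dimension in $[\theta_{i+1},\theta_i)$. Let $\theta=\theta_i$. Call a wire \emph{wide} if its dimension is at least $\theta$, and \emph{narrow} otherwise. A \emph{cluster} is a connected component of the graph formed by the ports and the wide wires.

Suppose that a cut crosses only narrow wires in one structure. Its dimension there is less than $\theta_{i+1}^b=\theta\leq r$. By the definition of $r$, it has the same dimension in the other structure, and so crosses only narrow wires there too. The two structures consequently have the same clusters, and their cut dimensions agree on all unions of clusters.

The product of the dimensions of the wires between two clusters $X$ and $Y$ is $[r_G(X)\,r_G(Y)/r_G(X\cup Y)]^{1/2}$, so this also agrees. It follows from Eq.~\eqref{weight} that
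\begin{equation*}
F_*=\sum_{\pi\text{ constant on each cluster}}\omega(\pi)\,\pi
\end{equation*}
is the same operator for $G$ and $G'$.

Let $\kappa=t^2/(2\theta)$, and suppose that $n^2\kappa<1$, which implies $t\leq\theta$. For a wide wire, Eq.~\eqref{jucys} gives $1-\kappa\leq c_t(d_e)\leq e^\kappa$ in the group algebra. Let $\iota$ be the indicator function of the identity in $S_t$. Then the class functions
\begin{equation*}
d_e^{-|\sigma|}-(1-\kappa)\,\iota(\sigma),\qquad e^\kappa\,\iota(\sigma)-d_e^{-|\sigma|}
\end{equation*}
are non-negative combinations of irreducible characters. So is $\iota$, and so is $d^{-|\sigma|}$ for every positive integer $d$, being proportional to the character of $(\mathbb{C}^d)^{\otimes t}$.

If $\chi$ is the character of a real orthogonal representation $\lambda$, then $\chi(\pi_x\pi_y^{-1})$ is the expectation of $\lambda(\pi_x)\otimes\lambda(\pi_y)$ in the vector $\Ket{\id}$. It is therefore a positive-definite function of the configuration. All irreducible representations of $S_t$ can be taken real orthogonal. Products of positive-definite functions are positive definite, and $\sum_\pi u(\pi)\pi\geq0$ for every real positive-definite function $u$.

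The factor $d_e^{-|\sigma|}$ in Eq.~\eqref{weight} can thus be replaced by $\iota(\sigma)$ for one wide wire at a time, each replacement giving an operator inequality. Each structure has at most $n^2/2$ wires, so for either of them
\begin{equation*}
(1-\kappa)^{n^2/2}F_*\leq F\leq e^{\kappa n^2/2}F_* .
\end{equation*}
The operators $N$ and $C$ of Lemma~\ref{average} are the same for both structures. Hence $\overline W_{G'}\geq(1-n^2\kappa)\overline W_G$, which implies $\Delta(p_G,p_{G'})\leq n^2\kappa$. This last bound holds trivially when $n^2\kappa\geq1$.

Success requires $\Delta(p_G,p_{G'})\geq1/3$, and so $t\geq\sqrt{2\theta/3}\,/n$. As $\theta\geq r^{1/b^b}$, the theorem holds with $a_n=\sqrt{2/3}\,/n$ and $\alpha_n=1/(2b^b)$.

\begin{thebibliography}{99}

\bibitem{CS} F.~Costa and S.~Shrapnel, \emph{Quantum causal modelling}, New J. Phys. \textbf{18}, 063032 (2016), arXiv:1512.07106.

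\bibitem{GC} C.~Giarmatzi and F.~Costa, \emph{A quantum causal discovery algorithm}, npj Quantum Inf. \textbf{4}, 17 (2018), arXiv:1704.00800.

\bibitem{Bai} G.~Bai, Y.-D.~Wu, Y.~Zhu, M.~Hayashi and G.~Chiribella, \emph{Quantum causal unravelling}, npj Quantum Inf. \textbf{8}, 69 (2022), arXiv:2109.13166.

\bibitem{CE} G.~Chiribella and D.~Ebler, \emph{Quantum speedup in the identification of cause-effect relations}, Nat. Commun. \textbf{10}, 1472 (2019), arXiv:1806.06459.

\bibitem{SHH} T.~Schuster, J.~Haferkamp and H.-Y.~Huang, \emph{Random unitaries in extremely low depth}, arXiv:2407.07754.

\bibitem{HM} A.~W.~Harrow and S.~Mehraban, \emph{Approximate unitary $t$-designs by short random quantum circuits using nearest-neighbor and long-range gates}, Commun. Math. Phys. \textbf{401}, 1531 (2023).

\bibitem{LKC} W.~Lee, H.~Kwon and G.~Y.~Cho, \emph{Gluing randomness via entanglement: tight bound from second R\'enyi entropy}, arXiv:2601.16454.

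\bibitem{Kerov} S.~V.~Kerov, \emph{Transition probabilities for continual Young diagrams and the Markov moment problem}, Funct. Anal. Appl. \textbf{27}, 104 (1993).

\bibitem{Fulman} J.~Fulman, \emph{Martingales and character ratios}, Trans. Amer. Math. Soc. \textbf{358}, 4533 (2006).

\bibitem{OW} R.~O'Donnell and J.~Wright, \emph{Quantum spectrum testing}, Proc. 47th ACM STOC (2015).

\bibitem{FF} K.~Fang and H.~Fawzi, \emph{Geometric R\'enyi divergence and its applications in quantum channel capacities}, Commun. Math. Phys. \textbf{384}, 1615 (2021).

\bibitem{GK} C.~Gruber and H.~Kunz, \emph{General properties of polymer systems}, Commun. Math. Phys. \textbf{22}, 133 (1971).

\bibitem{BOW} C.~B\u{a}descu, R.~O'Donnell and J.~Wright, \emph{Quantum state certification}, Proc. 51st ACM STOC (2019).

\bibitem{BGW} A.~Bouland, T.~Giurgica-Tiron and J.~Wright, \emph{The state hidden subgroup problem and an efficient algorithm for locating unentanglement}, arXiv:2410.12706.

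\bibitem{OCB} O.~Oreshkov, F.~Costa and \v{C}.~Brukner, \emph{Quantum correlations with no causal order}, Nat. Commun. \textbf{3}, 1092 (2012).

\bibitem{GW} G.~Gutoski and J.~Watrous, \emph{Toward a general theory of quantum games}, Proc. 39th ACM STOC (2007).

\bibitem{CDP} G.~Chiribella, G.~M.~D'Ariano and P.~Perinotti, \emph{Theoretical framework for quantum networks}, Phys. Rev. A \textbf{80}, 022339 (2009).

\bibitem{Jucys} A.-A.~A.~Jucys, \emph{Symmetric polynomials and the center of the symmetric group ring}, Rep. Math. Phys. \textbf{5}, 107 (1974).

\bibitem{CSn} B.~Collins and P.~\'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Commun. Math. Phys. \textbf{264}, 773 (2006).

\end{thebibliography}

\end{document}
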